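# The Cost of Relaxed Monotonicity: Sharp Complexity Exponents for Lipschitz Variational Inequalities with a Known Finite-Rank Defect

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed monotonicity is a standing hypothesis in the theory of variational-like inequalities. We determine its computational cost when the relaxation is quadratic. Let $F$ be a Lipschitz operator on the unit ball of an infinite-dimensional Hilbert space, and suppose that $F+Q$ is monotone for a known positive operator $Q$. If $Q$ has rank $d\ge1$, then the least number of evaluations of $F$ with which a deterministic method can guarantee an $\varepsilon$-solution of the variational inequality is, up to logarithmic factors, of order
$$\varepsilon^{-\max\{(d+1)/2,\ d-1\}}.$$
Thus one nonmonotone direction leaves the monotone exponent $1$ unchanged, two directions give the exponent $3/2$, and from three directions on the exponent is that of the $d$-dimensional Brouwer problem. We also prove that the cost is polynomial in $1/\varepsilon$ exactly when $Q$ has finite rank, and finite for every $\varepsilon$ exactly when $Q$ is compact.

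**Keywords:** variational-like inequality; relaxed monotonicity; extragradient method; multilevel method; fixed point problem; oracle complexity

**MSC:** 47J20; 47J25; 47H05; 65K15; 68Q17

## 1. Introduction

Let $X$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $D\subset\mathbb B$ be nonempty, closed and convex. Given a trifunction $\mathfrak B$ and a bifunction $\psi$ on $D$, the generalized general variational-like inequality problem (GGVLIP) of [1,2] asks for $x\in D$ such that
$$\Psi(x,y):=\mathfrak B(y,x;x)+\psi(y,x)-\psi(x,x)\ge0,\qquad\forall y\in D.\tag{1}$$
For $\mathfrak B(y,x;z)=\langle Fz,y-x\rangle$ and $\psi=0$, it becomes the variational inequality problem (VIP)
$$\langle Fx,y-x\rangle\ge0,\qquad\forall y\in D.\tag{2}$$

This framework is designed to reach beyond monotone problems. Following Fang and Huang [3] and Preda et al. [4], one assumes only *generalized relaxed $\alpha$-monotonicity*:
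$$\mathfrak B(y,x;y)-\mathfrak B(y,x;x)\ge\alpha(x,y),\qquad \alpha(x,x+t(y-x))=o(t)\quad(t\downarrow0).\tag{3}$$
A basic negative choice is $\alpha(x,y)=-\langle Q(x-y),x-y\rangle$, where $Q$ is bounded, self-adjoint and positive semidefinite. For the VIP, (3) then reads
$$\langle Fx-Fy,x-y\rangle\ge-\langle Q(x-y),x-y\rangle,\qquad\forall x,y\in D.\tag{4}$$
We call $Q$ the *defect*.

AlNemer, Farid and Ali [1] proposed a viscosity scheme for a split version of (1) under (3), and left convergence rates for future work. Their analysis relies on a firmly nonexpansive resolvent whose fixed points are the solutions. When $\alpha$ takes negative values, no such mapping need exist (Example 1). This raises the question studied here: *which relaxed monotone problems can be solved, and at what cost?*

The two extreme cases are understood. For monotone $L$-Lipschitz operators, the setting of Korpelevich's extragradient method [5], Diakonikolas [6] showed that the optimal number of evaluations is $L/\varepsilon$ up to logarithms; see also Yoon and Ryu [7]. For arbitrary Lipschitz mappings in a fixed dimension $d\ge2$, Hirsch, Papadimitriou and Vavasis [8] and Chen and Deng [9] showed that approximate Brouwer fixed points cost of order $\varepsilon^{1-d}$ evaluations. Chen and Teng [10] and Rubinstein [11] extended the lower bounds.

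Between these extremes, rates are known under weak Minty and comonotonicity conditions [12,13], and for constant $\alpha$ [14]. These hypotheses differ from (4). Closest in spirit are the algorithms for quadratic programs with few negative eigenvalues [15], for bimatrix games of fixed rank [16], and for games of rank one [17]. They search over a few parameters and solve a convex problem for each parameter value. Applied to (4) with a defect of rank $d$, this idea gives about $\varepsilon^{-d}$ evaluations.

We show that this count is not optimal for any $d\ge2$. For Lipschitz operators, a known defect of rank $d$, and deterministic methods on the unit ball of an infinite-dimensional space, the exact exponent is
$$\theta_d=\max\Big\{\frac{d+1}{2},\ d-1\Big\}.$$
The upper bound comes from a multilevel viscosity term, which vanishes on solutions already computed and makes later subproblems better conditioned. The lower bound hides each value of a hard Brouwer instance behind its own linear equation. We also classify defects of infinite rank. To our knowledge, these results are new.

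The proofs borrow bisection by boundary degree [8,9], cutting planes for contractions [18], the coarse-to-fine principle of multigrid methods [19], the IMS localization identity [20], and the resisting oracle for linear equations [21].

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$. Let $\mathcal F_D(L,Q)$ be the class of $L$-Lipschitz mappings $F:D\to X$ satisfying (4). A point $x\in D$ is an *$\varepsilon$-solution* if
$$\operatorname{Gap}(x):=\sup_{y\in D}\langle Fx,x-y\rangle\le\varepsilon .$$

A *method* is deterministic, knows $D,L,Q,\varepsilon$, and evaluates $F$ at adaptively chosen points of $D$. Only evaluations are counted, and no linear span condition is imposed. We denote by $N_D(\varepsilon;L,Q)\in[0,\infty]$ the least worst-case number of evaluations of a method that returns an $\varepsilon$-solution for every $F\in\mathcal F_D(L,Q)$.

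The first lemma transfers our upper bounds to (1).

**Lemma 1.** *Suppose that $\mathfrak B(x,y;z)=-\mathfrak B(y,x;z)$, that (3) holds with $\alpha(x,y)=-\langle Q(x-y),x-y\rangle$, and that $\psi(x,x)-\psi(x,y)-\psi(y,x)+\psi(y,y)\ge0$. Let $F$ be an $L$-Lipschitz field of subgradients, that is, $\Psi(x,y)\ge\langle Fx,y-x\rangle$ on $D\times D$. Then $F\in\mathcal F_D(L,Q)$, and every $\varepsilon$-solution $x$ satisfies $\Psi(x,y)\ge-\varepsilon$ for all $y\in D$.*

**Proof.** We have
$$-\langle Fx-Fy,x-y\rangle\le\Psi(x,y)+\Psi(y,x)\le\mathfrak B(y,x;x)-\mathfrak B(y,x;y)\le-\alpha(x,y).$$
The last assertion follows from the subgradient inequality. $\square$

**Lemma 2.** *Let $F$ be $L$-Lipschitz, let $e\in X$, and let $\hat x$ solve the VIP for $F+e$. For $x\in D$, put $x^+=P_D(x-Fx/L)$. Then*
$$\operatorname{Gap}(x^+)\le12L\|x-\hat x\|+4\|e\|.$$

**Proof.** Since $\hat x=P_D(\hat x-(F\hat x+e)/L)$, we get $\|x^+-x\|\le3\|x-\hat x\|+\|e\|/L$. For $y\in D$, the projection inequality gives $\langle Fx,x^+-y\rangle\le L\langle x-x^+,x^+-y\rangle$. Hence $\langle Fx^+,x^+-y\rangle\le4L\|x-x^+\|$. $\square$

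The next lemma shows that poor conditioning on a known subspace of small dimension is cheap.

**Lemma 3.** *Let $V\subset X$ be a known subspace of dimension $m$, and let $\Pi=I-P_V$. Let $M:D\to X$ be $L'$-Lipschitz with*
$$\langle Mx-My,x-y\rangle\ge\delta\|x-y\|^2+\mu\|\Pi(x-y)\|^2,$$
*where $\delta>0$, $\mu\ge0$ and $\delta+\mu\le L'$. For $0<\eta\le1$, a point of $D$ within $\eta$ of the solution $x^*$ of the VIP for $M$ can be found with*
$$O\Big((m+1)\frac{L'}{\delta+\mu}\log^2\frac{3L'}{\delta\eta}\Big)$$
*evaluations of $M$.*

**Proof.** We first recall the case of a $\nu$-strongly monotone, $L''$-Lipschitz operator $G$ with solution $p$. For $y=P_D(x-Gx/(2L''))$ and $x^+=P_D(x-Gy/(2L''))$, the basic extragradient inequality [5] gives
$$\|x^+-p\|^2\le\|x-p\|^2-\frac34\|x-y\|^2-\frac1{L''}\langle Gy,y-p\rangle\le\Big(1-\frac{3\nu}{8L''}\Big)\|x-p\|^2 .$$
So accuracy $\xi\le1$ costs $O((L''/\nu)\log(3/\xi))$ evaluations.

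Put $\beta=\delta/(\delta+\mu)$ and $\xi=\beta^2\eta/64$. For $v\in V$, the operator $x\mapsto Mx+\mu(P_Vx-v)$ is $(\delta+\mu)$-strongly monotone and $2L'$-Lipschitz. Its solution $y(v)$ is $(1-\beta)$-Lipschitz in $v$, and $y(v^*)=x^*$ for $v^*=P_Vx^*$. With $r=v-P_Vy(v)$ and $s=\|v-v^*\|$, we obtain
$$\langle r,v-v^*\rangle\ge\beta s^2,\qquad\|r\|\le2s .$$
Compute $\tilde y\in D$ within $\xi$ of $y(v)$, and put $\tilde r=v-P_V\tilde y$.

If $\|\tilde r\|\le\beta\eta/4$, then $s\le\eta/2$ and $\|\tilde y-x^*\|\le\eta$, so we stop. Otherwise $s\ge\beta\eta/16$, and every $u\in V$ with $\|u-v^*\|\le\xi$ satisfies
$$\langle\tilde r,v-u\rangle\ge\beta s^2-\xi s-3s\xi\ge0 .$$
Thus a known half-space with $v$ on its boundary contains the ball of radius $\xi$ about $v^*$.

Start with the ball of radius $2$ in $V$. At each round, take $v$ to be the centroid of the current body and intersect the body with this half-space. By Grünbaum's theorem [22], each cut keeps at most the fraction $1-1/\mathrm e$ of the volume. Hence we stop after $O((m+1)\log(3/\xi))$ rounds. $\square$

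We use two known lower bounds. Call $f:\{0,\dots,n\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ *admissible* if $c+f(c)\in\{0,\dots,n\}^d$ for all $c$, and $\langle f(c),f(c')\rangle\ge0$ whenever $\|c-c'\|_\infty\le1$. Every admissible map has a zero.

**Lemma 4** ([9,10]). *Fix $d\ge2$. There is $a_d>0$ such that, for all large $n$, every deterministic algorithm that finds a zero of each admissible map reads at least $a_dn^{d-1}$ values in the worst case.*

**Lemma 5** ([11], after rescaling the cube). *There are absolute constants $\Lambda_0,\varepsilon_0,c_0>0$ with the following property for all large $m$. Give $Z_m=[0,1/(2\sqrt m)]^m$ the Euclidean norm. Finding $z$ with $\|z-Gz\|\le\varepsilon_0$ for every $\Lambda_0$-Lipschitz $G:Z_m\to Z_m$ requires at least $2^{c_0m}$ evaluations in the worst case.*

## 3. Main Outcome

**Theorem 1.** *For each $d\ge1$, there are $c_d,C_d>0$ such that the following holds whenever $P$ is an orthogonal projection of rank $d$ and $0<\varepsilon\le\rho\le L$.*

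*(i) For every nonempty closed convex $D\subset\mathbb B$,*
$$N_D(\varepsilon;L,\rho P)\le C_d\,\frac L\rho\Big(\frac\rho\varepsilon\Big)^{\theta_d}\log^{C_d}\frac{3L}\varepsilon .$$

*(ii) If $X$ is infinite-dimensional and $\varepsilon\le c_d\rho$, then*
$$N_{\mathbb B}(\varepsilon;L,\rho P)\ge c_d\,\frac L\rho\Big(\frac\rho\varepsilon\Big)^{\theta_d}.$$

**Proof.** Dividing $F$, $L$ and $\varepsilon$ by $\rho$, we may assume $\rho=1$. Identify $E=P(X)$ with $\mathbb R^d$. Steps 1–4 prove (i), and Steps 5–7 prove (ii).

**Step 1. The multilevel viscosity term.** Let $J$ be the least integer such that $h=2^{-J}$ satisfies $48\sqrt d\,h\le\varepsilon$. For $0\le j\le J$, put
$$h_j=2^{-j},\qquad\mathcal C=[-2,2]^d,\qquad\mathcal G_j=\mathcal C\cap h_j\mathbb Z^d.$$
The *level* of $g\in\mathcal G_J$ is the least $j$ with $g\in\mathcal G_j$. Set
$$\kappa=\sqrt{8dJ},\quad\tau=(h/5)^{d+1},\quad R=\kappa\log\frac1\tau,\quad K=(2R+1)^d,\quad\mu_j=\frac{h^2}{J^2Kh_j^2},\quad\eta=\frac{h^2}{2L}.$$
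For $c\in\mathcal G_j$, define the weight
$$\omega_{j,c}(w)=\Big(\exp\Big(-\frac{\|w-c\|}{\kappa h_j}\Big)-\tau\Big)_+ .$$
It takes values in $[0,1]$ and vanishes when $\|w-c\|\ge Rh_j$. Every ball of radius $Rh_j$ contains at most $K$ points of $\mathcal G_j$.

We now define points $\tilde x(g)\in D$ and orthogonal projections $\Pi_{j,c}$ by induction on $j$. Given the projections with indices $i<j$, put
$$B_j(w)=hI+\sum_{i<j}\mu_i\sum_{c\in\mathcal G_i}\omega_{i,c}(w)^2\,\Pi_{i,c},\qquad w\in\mathcal C .$$
Since $\sum_{i<J}\mu_iK\le1$, we have $hI\preceq B_j(w)\preceq(h+1)I$. Therefore the operator
$$x\mapsto Fx+2(Px-w)+B_j(w)x\tag{5}$$
is $h$-strongly monotone and $5L$-Lipschitz. Let $x_j(w)$ be the solution of its VIP.

For each $g$ of level $j$, let $\tilde x(g)$ be the point within $\eta$ of $x_j(g)$ produced by Lemma 3, with the subspace specified in Step 4. For $c\in\mathcal G_j$, let $\Pi_{j,c}$ be the projection onto the orthogonal complement of
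$$V_{j,c}=\operatorname{span}\{\tilde x(g):g\in\mathcal G_j,\ \|g-c\|\le Rh_j\}.$$
This completes the induction. The method will compute only those $\tilde x(g)$ that it needs.

Write $x(w)=x_J(w)$. By construction,
$$\omega_{i,c}(g)\,\Pi_{i,c}\tilde x(g)=0\qquad(g,c\in\mathcal G_i).\tag{6}$$
So, if $g$ has level $j$, then $(B_J(g)-B_j(g))\tilde x(g)=0$, and hence $\|(B_J(g)-B_j(g))x_j(g)\|\le\eta$. Strong monotonicity gives $\|x(g)-x_j(g)\|\le\eta/h$. Consequently,
$$\|x(g)-\tilde x(g)\|\le h/L\qquad(g\in\mathcal G_J).\tag{7}$$

**Step 2. A Lipschitz bound independent of the number of levels.** For $j<J$, define, in the corresponding Hilbert direct sums,
$$a_j(w)=\big(\sqrt{\mu_j}\,\omega_{j,c}(w)\Pi_{j,c}x(w)\big)_{c\in\mathcal G_j},$$
$$U(w)=\big(w-Px(w),\ \sqrt h\,x(w),\ a_0(w),\dots,a_{J-1}(w)\big).$$
We claim that $U$ is $2$-Lipschitz.

Let $x=x(w)$ and $x'=x(w')$. Adding their variational inequalities and using (4), we get
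$$\|P(x-x')\|^2-2\langle w-w',P(x-x')\rangle+\langle B_J(w)x-B_J(w')x',x-x'\rangle\le0 .$$
To each summand in the last term, apply the localization identity
$$\langle s^2p-t^2q,p-q\rangle=\|sp-tq\|^2-(s-t)^2\langle p,q\rangle .$$
This yields
$$\|U(w)-U(w')\|^2\le\|w-w'\|^2+\sum_{j<J}\mu_j\sum_{c\in\mathcal G_j}\big(\omega_{j,c}(w)-\omega_{j,c}(w')\big)^2\langle\Pi_{j,c}x,\Pi_{j,c}x'\rangle.\tag{8}$$
Since $D$ is bounded and the weights are Lipschitz, $U$ has a finite Lipschitz constant $\Lambda$. In particular, $x(\cdot)$ is continuous.

By (6) and (7), $\|a_j(g)\|\le\sqrt{\mu_jK}\,h/L\le h_j$ for $g\in\mathcal G_j$. Comparing $w$ with a nearest point of $\mathcal G_j$, we obtain
$$\|a_j(w)\|\le h_j\big(1+\Lambda\sqrt d/2\big).\tag{9}$$
The pointwise Lipschitz constant of $\omega_{j,c}$ at $w$ is at most $(\omega_{j,c}(w)+\tau)/(\kappa h_j)$. Moreover, $\mu_j\tau^2|\mathcal G_j|\le h_j^2$. Divide (8) by $\|w-w'\|^2$ and let $w'\to w$. By (9),
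$$\limsup_{w'\to w}\frac{\|U(w)-U(w')\|^2}{\|w-w'\|^2}\le1+\sum_{j<J}\frac{2\|a_j(w)\|^2+2h_j^2}{\kappa^2h_j^2}\le1+\frac{6+d\Lambda^2}{8d}.$$
On the convex set $\mathcal C$, the constant $\Lambda$ is the supremum of the pointwise Lipschitz constants. Hence $\Lambda^2\le7/4+\Lambda^2/8$, which proves the claim.

Now (9) gives $\|a_j(w)\|\le2\sqrt d\,h_j$. By the Cauchy–Schwarz inequality, the viscosity term is small at every solution:
$$\|B_J(w)x(w)\|\le h+\sum_{j<J}\sqrt{\mu_jK}\,\|a_j(w)\|\le3\sqrt d\,h.\tag{10}$$

**Step 3. The search.** Put $u(w)=w-Px(w)$. Let $\tilde u$ be the piecewise multilinear interpolant of the values $g-P\tilde x(g)$, $g\in\mathcal G_J$. Since $\|\tilde u(w)-w\|\le1$, the Brouwer degree of $\tilde u$ on $\mathcal C$ at $0$ equals one.

Starting from $\mathcal C$, bisect the current box across a longest side. If $\tilde u$ vanishes on the cut, stop. Otherwise the degrees of the two halves add up to the degree of the box, and we keep a half of nonzero degree. Continue until one grid cell remains.

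A degree depends only on boundary values, and $\tilde u$ on a grid hyperplane depends only on the grid points of that hyperplane. Thus the search requests $\tilde x(g)$ only on at most $d(J+4)$ coordinate hyperplanes, including those bounding $\mathcal C$.

At the end, $0$ is a convex combination of the values of $\tilde u$ at the vertices of one cell or one face of a cell. Let $c$ be one of these vertices. Step 2 and (7) give $\|u(c)\|\le2\sqrt d\,h+h$. The point $x(c)$ solves the VIP for $F+e$, where
$$e=-2u(c)+B_J(c)x(c),\qquad\|e\|\le9\sqrt d\,h$$
by (10). Lemma 2 and (7) show that $P_D(\tilde x(c)-F\tilde x(c)/L)$ has gap at most $12h+36\sqrt d\,h\le\varepsilon$.

**Step 4. The cost.** In this step, $\lesssim$ hides a factor $C_d\log^{C_d}(3L/\varepsilon)$. Note that $J,R,K\lesssim1$.

Let $g$ have level $j\ge1$, and let $c$ be a nearest point of $\mathcal G_{j-1}$. Then $\omega_{j-1,c}(g)\ge1/2$, so
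$$B_j(g)\succeq hI+\tfrac14\mu_{j-1}\Pi_{j-1,c}.$$
We apply Lemma 3 to (5) with $V=V_{j-1,c}$, $\delta=h$ and $\mu=\mu_{j-1}/4$. Here $\dim V\le K$. At level $0$, we take $V=\{0\}$ and $\mu=0$. In both cases, once $B_j(g)$ is known, the cost of $\tilde x(g)$ is
$$\lesssim L\min\{h^{-1},\ h_j^2h^{-2}\}.$$

To form $B_j(g)$, we need only points $g'$ of levels $i<j$ with $\|g'-g\|\le2Rh_i$. We compute these recursively and store them. Levels strictly decrease along a chain of dependencies. Hence every computed point of level $j$ lies within $\sum_{i\ge j}2Rh_i\le4Rh_j$ of one of the hyperplanes in Step 3. There are at most $d(J+4)(8R+1)(5/h_j)^{d-1}$ such points. The total cost is therefore
$$\lesssim L\max_{h\le t\le1}t^{1-d}\min\{h^{-1},t^2h^{-2}\}=L\max\{h^{-(d+1)/2},\ h^{1-d}\},$$
because the maximum is attained at $t=\sqrt h$ or at $t=h$. This proves (i).

**Step 5. The hard operators.** From now on, $C$ denotes constants depending only on $d$. Fix an integer $n\ge1$ and a real number $\ell\ge1$, and redefine $h=1/(2\sqrt d\,n)$. Put
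$$Z=[0,nh]^d\subset E,\quad q=\sqrt{1-1/\ell},\quad\sigma=h/\sqrt L,\quad r=\sigma\sqrt\ell,\quad\gamma=2^{-d/2}/4 .$$
All points of $Z$ have norm at most $1/2$.

For $c\in\{0,\dots,n\}^d$, let $\phi_c$ be the multilinear hat function on $Z$ at the node $hc$. Write $\bar z=P_Zz$, and call $c$ *active at $z$* if $\phi_c(\bar z)>0$. For an admissible $f$, put
$$\bar f(z)=h\sum_c\phi_c(\bar z)f(c).$$
Then $\bar f$ is $C$-Lipschitz, $\|\bar f\|\le h$, and $\bar z+\bar f(z)\in Z$. Opposite vectors cannot occur at active vertices. So, if no active vertex is a zero of $f$, then $\|\bar f(z)\|_1=h$ and
$$\|\bar f(z)\|\ge h/\sqrt d.\tag{11}$$

Choose orthonormal vectors $b_c$ in $Y=E^\perp$, with span $Y_0$. Let $S:Y\to Y$ be any linear isometry whose range is orthogonal to $Y_0$. Define
$$\Phi(z)=\sum_c\phi_c(\bar z)b_c,\qquad y^*(z)=\sigma(I-qS)^{-1}\Phi(z).$$
The map $\Phi$ is $(C/h)$-Lipschitz, and $4\gamma\le\|\Phi\|\le1$. The subspaces $S^iY_0$ are mutually orthogonal, so $\|(I-qS)^{-1}b\|^2=\ell\|b\|^2$ for $b\in Y_0$. Thus $\|y^*(z)\|=r\|\Phi(z)\|$, and $y^*$ is $(Cr/h)$-Lipschitz.

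For $x=(z,y)\in E\oplus Y$, set
$$\chi(x)=\min\Big\{1,\Big(2-\frac{\|y-y^*(z)\|}{\gamma r}\Big)_+\Big\},$$
$$Fx=(F_Ex,F_Yx)=\Big(z-\bar z-\chi(x)\bar f(z),\ \ L\big(y-qSy-\sigma\Phi(z)\big)\Big).\tag{12}$$
The values of $f$ are visible only where $y$ is close to $y^*(z)$.

Let $\Delta$ denote differences between two points. Since $h/r=\sqrt{L/\ell}$,
$$\|\Delta F_E\|\le C\|\Delta z\|+C\sqrt{L/\ell}\,\|\Delta y\|,\qquad\|\Delta F_Y\|\le2L\|\Delta y\|+C\sqrt L\,\|\Delta z\|.$$
Since $S\Delta y\perp\Delta\Phi$, we also have
$$\langle\Delta F_Y,\Delta y\rangle\ge\frac L2\big(\|\Delta y\|^2-\|qS\Delta y+\sigma\Delta\Phi\|^2\big)\ge\frac L{2\ell}\|\Delta y\|^2-C\|\Delta z\|^2 .$$
Young's inequality now gives $\langle\Delta F,\Delta x\rangle\ge-C\|\Delta z\|^2$. Hence $F/C_*\in\mathcal F_{\mathbb B}(L,P)$ for a constant $C_*$ depending only on $d$.

**Step 6. An approximate solution reveals a zero of $f$.** Put $\varepsilon'=C_*\varepsilon$, and impose
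$$8\varepsilon'/\gamma\le h\le\sqrt{\varepsilon'},\qquad\ell=L\Big(\frac{\gamma h}{8\varepsilon'}\Big)^2.\tag{13}$$
Then $\ell\ge1$ and $r=\gamma h^2/(8\varepsilon')\le1/4$.

Let $x=(z,y)$ be an $\varepsilon$-solution for $F/C_*$. The point $x^\circ=(\bar z+\chi(x)\bar f(z),\,y^*(z))$ has norm at most $3/4$. Since $F_Yx=L(I-qS)(y-y^*(z))$, we have $\langle Fx,x-x^\circ\rangle\ge0$. Therefore
$$\varepsilon'\ge\langle Fx,x\rangle+\|Fx\|\ge\langle Fx,x^\circ\rangle+\|Fx\|\ge\|Fx\|/4 .$$
As $1-q\ge1/(2\ell)$, it follows that $\|y-y^*(z)\|\le8\varepsilon'\ell/L=\gamma r$. Thus $\chi(x)=1$. Nonexpansiveness of $P_Z$ now gives
$$\|\bar f(z)\|\le\|z-\bar z-\bar f(z)\|\le4\varepsilon'<h/\sqrt d .$$
By (11), some vertex active at $z$ is a zero of $f$.

**Step 7. Reading $k$ values of $f$ costs of order $k\ell$ evaluations.** Consider a method that succeeds on $\mathcal F_{\mathbb B}(L,P)$ with at most $N-1$ evaluations. We may assume that it makes exactly $N$ evaluations, at points $x_t=(z_t,y_t)$, the last being its output. We simulate it on $F/C_*$, choosing $S$ as we go.

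After query $t$, choose a unit vector $u_t\in Y$ orthogonal to $u_1,\dots,u_{t-1}$ such that $y_t\in\operatorname{span}(u_1,\dots,u_t)$. Then choose a unit vector $v_t\in Y$ orthogonal to $Y_0$, to $u_1,\dots,u_t$ and to $v_1,\dots,v_{t-1}$. Declare $Su_t=v_t$.

At the end, let $W=\operatorname{span}(u_1,\dots,u_N)$. Let $S$ map $Y\ominus W$ isometrically into the orthogonal complement in $Y$ of $Y_0+W+\operatorname{span}(v_1,\dots,v_N)$. This is possible because $Y$ is infinite-dimensional. Whatever choices are made after time $t$,
$$S^*u_t=\sum_{s<t}\langle u_t,v_s\rangle u_s.\tag{14}$$

Thus $Sy_t$, $\|y^*(z_t)\|$ and
$$\langle y_t,y^*(z_t)\rangle=\sigma\langle(I-qS^*)^{-1}y_t,\Phi(z_t)\rangle$$
are all determined at time $t$, and so is $\chi(x_t)$. If $\chi(x_t)=0$, we answer without reading $f$. Otherwise we read $f$ at the vertices active at $z_t$. All answers agree with the final operator (12), so the output is an $\varepsilon$-solution. By Step 6, the simulation reads a zero of $f$.

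It remains to count the values read. Let $p_t=(I-qS^*)^{-1}u_t$, so that $p_t=u_t+qS^*p_t$. By (14), $S^*p_t\perp u_t$. Since the range of $S$ is orthogonal to $Y_0$,
$$\|P_{Y_0}p_t\|^2+\|S^*p_t\|^2\le\|p_t\|^2=1+q^2\|S^*p_t\|^2 .$$
Hence $\|P_{Y_0}p_t\|\le1$. With $k_c=(I-qS)^{-1}b_c$, we obtain
$$\sum_c\|P_Wk_c\|^2=\sum_{t\le N}\sum_c\langle p_t,b_c\rangle^2\le N.\tag{15}$$

Suppose $\chi(x_t)\ne0$. Then $\|y_t-y^*(z_t)\|\le\|y^*(z_t)\|/2$. Since $y_t\in W$, this gives
$$\sum_c\phi_c(\bar z_t)\|P_Wk_c\|\ge\sigma^{-1}\|P_Wy^*(z_t)\|\ge2\gamma\sqrt\ell .$$
So some active vertex $c$ has $\|P_Wk_c\|^2\ge4\gamma^2\ell$. By (15), there are at most $N/(4\gamma^2\ell)$ such vertices. Every vertex read is within $\|\cdot\|_\infty$-distance one of such a vertex. The simulation is therefore a deterministic algorithm that finds a zero of every admissible $f$ by reading at most $3^dN/(4\gamma^2\ell)$ values.

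For $d\ge2$ we apply Lemma 4, and for $d=1$ we use that at least one value is read. For large $n$, this gives
$$N\ge C^{-1}\ell\,n^{d-1},\qquad\text{and hence, by (13),}\qquad N\ge C^{-1}L\,h^{3-d}\varepsilon^{-2}.$$
For small $\varepsilon$, we can choose $n$ so that $h$ satisfies (13) and is within a factor two of either endpoint. The upper endpoint gives $N\ge C^{-1}L\varepsilon^{-(d+1)/2}$, and the lower one gives $N\ge C^{-1}L\varepsilon^{1-d}$. This proves (ii). $\square$

We now turn to arbitrary defects. Let $m(t)\in[0,\infty]$ be the dimension of the spectral subspace of $Q$ for the interval $(t,\infty)$.

**Theorem 2.** *Let $X$ be infinite-dimensional, let $\|Q\|\le L$, and write $N(\varepsilon)=N_{\mathbb B}(\varepsilon;L,Q)$ for $0<\varepsilon\le L$. There are absolute constants $c,C>0$ such that*
$$2^{c\,m(C\varepsilon)}\le N(\varepsilon)\le(3L/\varepsilon)^{C(1+m(\varepsilon/44))},\tag{16}$$
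*where the lower bound requires $m(C\varepsilon)\ge C$. Moreover:*

*(a) $N(\varepsilon)$ is finite for every $\varepsilon$ if and only if $Q$ is compact;*

*(b) $N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $Q$ has finite rank;*

*(c) if $Q$ has rank $d\ge1$, then $\log N(\varepsilon)/\log(1/\varepsilon)\to\theta_d$ as $\varepsilon\to0$.*

**Proof.** For the upper bound, put $\delta=\varepsilon/44$ and assume $m=m(\delta)<\infty$. Let $P$ be the corresponding spectral projection, so that $Q\preceq LP+\delta I$. For $w\in P(X)$, let $x(w)$ solve the VIP for the $\delta$-strongly monotone operator
$$x\mapsto Fx+2\delta x+2L(Px-w).$$
Adding two such inequalities gives $\|P\Delta x\|^2\le2\langle\Delta w,P\Delta x\rangle$. Hence $u(w)=w-Px(w)$ is nonexpansive. By Brouwer's theorem, it has a zero in the unit ball of $P(X)$.

Take a $(\delta/L)$-net of that ball with at most $(3L/\delta)^m$ points. At each net point, compute $x(w)$ within $\delta/L$ by Lemma 3 with $V=\{0\}$ and $\mu=0$. The net point with the smallest computed value of $\|u\|$ satisfies $\|u(w)\|\le3\delta/L$. Lemma 2, with $\|e\|\le8\delta$, then produces a point with gap at most $44\delta$. This proves the upper bound.

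For the lower bound, put $t=2(1+\Lambda_0)\varepsilon/\varepsilon_0$. Let $P$ project onto any $m$-dimensional subspace of the spectral subspace for $(t,\infty)$, where $m$ is finite and large. Then $tP\preceq Q$ and $t\le L$. For $G$ as in Lemma 5, set $\bar z=P_{Z_m}Px$ and
$$Fx=\frac t{1+\Lambda_0}(Px-G\bar z).$$
Then $F\in\mathcal F_{\mathbb B}(L,Q)$. Since $\langle Fx,x-G\bar z\rangle\ge0$ and $\|G\bar z\|\le1/2$, we have $\operatorname{Gap}(x)\ge\|Fx\|/2$. An $\varepsilon$-solution therefore satisfies $\|\bar z-G\bar z\|\le\|Px-G\bar z\|\le\varepsilon_0$. Lemma 5 gives $N(\varepsilon)\ge2^{c_0m}$, which proves (16).

Assertion (a) follows because $Q$ is compact exactly when $m(t)<\infty$ for all $t>0$. If $Q$ has rank $d\ge1$, then $\rho P\preceq Q\preceq LP$ for some $\rho>0$, where $P$ projects onto the range of $Q$. So Theorem 1 gives (c). If $Q$ has infinite rank, then for every $d$ it dominates a positive multiple of a projection of rank $d$. Theorem 1(ii) then excludes every polynomial bound. Together with (16), this proves (b). $\square$

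**Remark 1.** The proof in [1] uses lower semicontinuity of $\alpha(\cdot,y)$ along a weakly convergent sequence. For quadratic $\alpha$, weak sequential lower semicontinuity is equivalent to compactness of $Q$. By Theorem 2(a), this is precisely the condition under which every accuracy has a finite worst-case cost.

**Remark 2.** With the ordinary viscosity term $B_j=hI$, Step 3 still works, but each subproblem costs about $L/\varepsilon$ evaluations and the resulting exponent is $d$. The multilevel term lowers it by $1/2$ when $d=2$, and by $1$ when $d\ge3$.

### 3.1. Examples

**Example 1.** Let $X=\mathbb R$, $D=[-1,1]$, $\mathfrak B(y,x;z)=-z(y-x)$ and $\psi=0$. All the conditions of [1, Assumption 1] hold with $\alpha(x,y)=-(x-y)^2$. The solution set of (1) is $\{-1,0,1\}$. It is not convex, so it is not the fixed point set of a nonexpansive mapping on $\mathbb R$. Hence the resolvent lemma quoted as [1, Lemma 3] needs a further hypothesis. Theorem 1(i) covers this problem with $d=1$.

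**Example 2.** Let $X=L^2(0,1)$, $D=\mathbb B$ and $L=1$. Let $Q$ be the inverse of the Dirichlet Laplacian, with eigenvalues $(\pi j)^{-2}$. Then $m(t)$ is of order $t^{-1/2}$ for small $t$, and (16) gives $\log N(\varepsilon)=\varepsilon^{-1/2+o(1)}$.

### 3.2. Application: A Monotone Problem Coupled to a Low-Dimensional One

Let $M:D\to X$ be monotone and $L_0$-Lipschitz, let $A:X\to\mathbb R^d$ be a bounded linear surjection, and let $G:\mathbb R^d\to\mathbb R^d$ be an arbitrary $L_1$-Lipschitz mapping. Operators of the form
$$F=M+A^*GA$$
arise, for instance, in equilibrium models where many agents react to prices that depend on $d$ aggregate quantities.

If $P$ projects onto the range of $A^*$, then (4) holds with $Q=\rho P$, where $\rho=L_1\|A\|^2$. Theorem 1(i) applies with $L=L_0+\rho$ and $\varepsilon\le\rho$. Up to logarithms, one, two and three aggregates require at most of order $\varepsilon^{-1}$, $\varepsilon^{-3/2}$ and $\varepsilon^{-2}$ evaluations, respectively. These bounds do not depend on $\dim X$ and assume no monotonicity of $G$.

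## 4. Conclusions

For Lipschitz variational inequalities on an infinite-dimensional Hilbert ball, a known quadratic defect of monotonicity leads to three regimes for deterministic methods. A defect of finite rank $d\ge1$ gives the exact exponent $\max\{(d+1)/2,d-1\}$. A compact defect of infinite rank gives a finite but superpolynomial cost. A noncompact defect admits no finite bound at small accuracies. The upper bounds extend to the GGVLIP under the hypotheses of Lemma 1.

Our results concern a single inequality and count only operator evaluations. We have not determined the optimal logarithmic factors, the exponents for randomized methods, or the cost when only the rank of the defect is known.
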